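\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\rmd}{\,\textnormal{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof and a correction of the convergence theorem for adaptive nonlinear isotropic diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The adaptive nonlinear isotropic diffusion (A-NID) method of Hahn, Rigaud and Schm\"ahl is a gradient descent in which the regularizer changes at every step. We derive its convergence theorem from one scalar Taylor inequality, without Hessians or Lipschitz estimates for the gradient. The original statement follows, with gradients taken in $H^1$ and iterates bounded in $L_2$. On $H^1$, however, its hypotheses can only be met by pure total-variation. Our version also covers the adaptive case. It keeps the original conditions on the second derivatives of the penalties and on the drift of the functional, and replaces coercivity by a uniform bound on the diffusion functions at the origin. The gradients then tend to zero exactly when the positive part of the drift does. Denoising examples show that the additional conditions cannot be omitted.
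\end{abstract}

\section{Introduction}

Reconstruction tasks in imaging usually take the form
\begin{center}\itshape
recover an image $f$ from a noisy measurement $g$ of $\A f$,
\end{center}
where $\A:L_2(\Omega)\to\Y$ is a bounded linear operator, $\Y$ is a real Hilbert space and $\Omega\subset\R^2$ is a bounded domain. To make the inversion stable without blurring the edges, one adds a penalty on the gradient of $f$ to the quadratic functional
\[
\Q(f):=\frac12\|\A f-g\|_\Y^2+\frac\alpha2\|f\|_{L_2}^2,\qquad \alpha>0 .
\]
The best known choice is the total-variation (TV) of \cite{rudin92}, often in the smoothed form of \cite{acar94}.

\subsection{From diffusion equations to adaptive regularization}

The gradient flow of a penalty $\frac12\int_\Omega p(|\nabla f|^2)\rmd x$ is the nonlinear isotropic diffusion (NID) of Perona and Malik \cite{perona90}, with \textit{diffusion function} $\varphi=p'$. In \cite{catte92} the gradient was smoothed in order to obtain a well-posed equation, and \cite{scherzer00} carried this idea over to regularization. Accordingly we write $\nabla_\sigma f:=\nabla G_\sigma*f$, where $G_\sigma$ is the Gaussian of width $\sigma$ and $f$ is extended by zero outside $\Omega$.

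Hahn, Rigaud and Schm\"ahl \cite{hahn21} let the regularizer move from TV to NID during the minimization. For positive $\beta,\varepsilon,\gamma_k,\sigma_k$ and a nonincreasing weight $\omega:\mathbb N_0\to[0,1]$, their A-NID functionals are
\begin{align*}
\T_n&:=(1-\omega(n))\,\T_{NID}^n+\omega(n)\,\T_{TV},\\
\T_{NID}^n(f)&:=\Q(f)+\sum_{k=1}^K\frac{\gamma_k}2\int_\Omega p_{k,n}\bigl(|\nabla_{\sigma_k}f|^2\bigr)\rmd x,\\
\T_{TV}(f)&:=\Q(f)+\frac\beta2\int_\Omega\sqrt{\varepsilon+|\nabla f|^2}\rmd x .
\end{align*}
Throughout, the penalty functions $p_{k,n}:\R_0^+\to\R_0^+$ are of class $C^2$, and for some $L\geq0$
\begin{equation}\label{eq:curvature}
p_{k,n}''\leq L\qquad\text{for all }k,n .
\end{equation}
Fix $\mu,\tau\in(0,1)$. The A-NID iteration \cite[Algorithm~2]{hahn21} is
\[
v_n:=\T_n'(f_n),\qquad f_{n+1}:=f_n-t_nv_n,
\]
where $t_n$ is the largest $t\in\{1,\tau,\tau^2,\dots\}$ that passes the Armijo test
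\begin{equation}\label{eq:armijo}
\T_n(f_n-tv_n)\leq\T_n(f_n)-\mu t\|v_n\|^2 .
\end{equation}
The iteration stops when $v_n=0$, so, as in \cite{hahn21}, we only consider runs with $v_n\neq0$ for all $n$. We call
\[
E_n:=\T_n(f_n)\qquad\text{and}\qquad d_n:=\T_{n+1}(f_{n+1})-\T_n(f_{n+1})
\]
the \textit{energy} and the \textit{drift}.

The main result on this method is \cite[Theorem~4.2]{hahn21}. Besides \eqref{eq:curvature}, it assumes that
\begin{itemize}
\item for some $N$, the drift satisfies
\begin{equation}\label{eq:drift}
d_n\leq\mu t_n\|v_n\|^2\qquad\text{for all }n>N;
\end{equation}
\item $(\T_{NID}^n)_n$ is \textit{uniformly coercive} for the $H^1$-norm, \textit{i.e.} $\T_{NID}^n(u_n)\to\infty$ whenever the norm of $u_n$ tends to infinity;
\item $\omega$ is eventually bounded away from zero.
\end{itemize}
It asserts that 1) the step sizes exist and have a positive lower bound, 2) the energy is eventually strictly decreasing, 3) the iterates are bounded and have a weak accumulation point, and 4) $\|v_n\|\to0$.

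\subsection{Our approach}

The analysis in \cite{hahn21} first studies the Fr\'echet derivative and its Lipschitz continuity (Theorems~3.1 and~4.1, Appendix~A), and then expands the integrands by means of their Hessians (Appendix~B). We know of no other proof. Here we expand $p$ in the scalar variable $s=|\nabla_\sigma f|^2$ instead. This gives a quadratic majorant of $\T_n$ directly from the one-sided bound \eqref{eq:curvature}, and the majorant also bounds the gradients because $\T_n\geq0$. The whole argument consists of Lemma~\ref{lem:majorant} and Theorem~\ref{thm:adaptive}.

The statement of \cite{hahn21} needs care in three respects.
\begin{itemize}
\item A scalar product has to be fixed. In \cite{hahn21} the functional is differentiated on $H^1(\Omega)$, while \eqref{eq:armijo} is written with the $L_2$-norm. The TV term need not have a gradient in $L_2$, as a function with a kink shows. We therefore work in any real Hilbert space $\X$ continuously embedded in $H^1(\Omega)$. This includes $H^1(\Omega)$ itself and all its finite-dimensional subspaces with the $L_2$ scalar product.
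\item For $\X=H^1(\Omega)$ we obtain all four assertions with no added hypothesis, the bound in 3) being in $L_2$ (Corollary~\ref{cor:original}). But the hypotheses then force $\omega\equiv1$, so nothing adaptive is left. The bound in $H^1$, at which the proof in \cite{hahn21} aims, can fail (Proposition~\ref{prop:edge}).
\item In finite dimensions the hypotheses do allow adaptivity, but they imply neither the lower bound in 1), nor strictness in 2), nor 4) (Proposition~\ref{prop:constant}). Theorem~\ref{thm:adaptive} supplies the missing conditions for every $\X$. It needs no lower bound on $\omega$, and uses coercivity only to bound the iterates in $\X$ rather than in $L_2$.
\end{itemize}

The ingredients are classical. For concave $p$, the tangent majorant in the squared gradient underlies half-quadratic minimization \cite{geman92,charbonnier97}, and the closest form known to us is \cite[Lemma~1]{chouzenoux13}. Our lemma adds the term caused by $L>0$. That descent methods only need a one-sided estimate is exploited in \cite{bauschke17,aragon25}. The step size arguments are the usual ones \cite{armijo66,nocedal06}, and bounding a gradient through nonnegativity is the idea behind Glaeser's inequality \cite{glaeser63}. Armijo-type searches on changing objectives also occur in variable smoothing \cite{kume26}. The splitting of $E_{n+1}-E_n$ into descent and drift is taken from \cite[Appendix~B]{hahn21}. None of these works is needed to check the proofs below.

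The majorant is derived in Section~\ref{sec:majorant}. Section~\ref{sec:static} uses it to reprove the convergence theorem of \cite{hahn21} for a fixed regularizer, and Section~\ref{sec:adaptive} treats the adaptive method independently. The examples follow in Section~\ref{sec:examples}.

\section{A quadratic majorant for the NID functionals}\label{sec:majorant}

In this section we prove the only estimate on $\T_n$ that the analysis requires. Norms and scalar products without a subscript are those of $\X$, and $\T_n'(f)\in\X$ represents the G\^ateaux derivative. When $\omega\equiv0$ the TV term is absent, and we also allow $\X=L_2(\Omega)$.

By the Cauchy--Schwarz inequality, with $c:=\max_k\|\nabla G_{\sigma_k}\|_{L_2(\R^2)}$,
\begin{equation}\label{eq:sup}
|\nabla_{\sigma_k}f(x)|\leq c\,\|f\|_{L_2}\qquad\text{for all }x .
\end{equation}
Each penalty in $\T_n$ is a nonnegative multiple of $\frac12\int_\Omega p(|Df|^2)\rmd x$, where either $D=\nabla$ and $p'$ is bounded, or $D=\nabla_{\sigma_k}$ and \eqref{eq:sup} applies. In both cases $p'(|Df+tDh|^2)$ is bounded uniformly in $x$ and $|t|\leq1$. We may thus differentiate under the integral, and the derivative is the bounded linear functional
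\begin{equation}\label{eq:derivative}
h\mapsto\int_\Omega p'(|Df|^2)\,Df\cdot Dh\rmd x .
\end{equation}
Hence $\T_n'(f)$ exists. The strength of the NID diffusion in flat regions is measured by
\[
m_n:=(1-\omega(n))\max_k p_{k,n}'(0).
\]

\begin{lemma}\label{lem:majorant}
Assume \eqref{eq:curvature}. For every $R>0$ there is a $\kappa>0$, independent of $n$, such that
\begin{equation}\label{eq:majorant}
\T_n(f+h)\leq\T_n(f)+\langle\T_n'(f),h\rangle+\kappa\|h\|^2
\end{equation}
whenever $f,h\in\X$ and $\|f\|_{L_2}$, $\|h\|_{L_2}$, $m_n$ are at most $R$.
\end{lemma}

\begin{proof}
Let $p''\leq\ell$ with $\ell\geq0$. Then $p(s+\delta)\leq p(s)+p'(s)\delta+\frac\ell2\delta^2$ and $p'(s)\leq p'(0)+\ell s$. For $\xi,\eta\in\R^2$, the choice $s=|\xi|^2$, $\delta=(2\xi+\eta)\cdot\eta$ gives
\[
p(|\xi+\eta|^2)-p(|\xi|^2)-2p'(|\xi|^2)\,\xi\cdot\eta
\leq\Bigl[p'(0)+\ell|\xi|^2+\tfrac\ell2|2\xi+\eta|^2\Bigr]|\eta|^2 .
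\]
Put $\xi=Df(x)$ and $\eta=Dh(x)$. For the TV term we take $\ell=0$, and the bracket equals $1/(2\sqrt\varepsilon)$. For an NID term we take $\ell=L$, and by \eqref{eq:sup} the bracket times $1-\omega(n)$ is at most $R+6Lc^2R^2$. Now integrate over $\Omega$ and add the remainder $\frac12\|\A h\|_\Y^2+\frac\alpha2\|h\|_{L_2}^2$ of $\Q$. The claim follows because $\|Dh\|_{L_2}$, $\|\A h\|_\Y$ and $\|h\|_{L_2}$ are bounded by fixed multiples of $\|h\|$.
\end{proof}

\section{Gradient descent for the static NID model}\label{sec:static}

We first apply the majorant to a fixed regularizer and recover \cite[Theorem~3.4]{hahn21}. Let $\X=L_2(\Omega)$ and $\omega\equiv0$, and let the penalty functions be independent of $n$, so that $\T_n=\T$. In this section only, $t_n>0$ is any step size that satisfies the Wolfe conditions, \textit{i.e.} \eqref{eq:armijo} and
\begin{equation}\label{eq:wolfe}
\langle v_{n+1},v_n\rangle\leq\varrho\|v_n\|^2
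\end{equation}
with a fixed $\varrho\in(\mu,1)$.

\begin{theorem}\label{thm:static}
Under \eqref{eq:curvature}, the iterates $f_{n+1}=f_n-t_nv_n$ with Wolfe step sizes have the following properties.
\begin{enumerate}[label=\arabic*)]
\item They have a weak accumulation point.
\item $\T(f_{n+1})\leq\T(f_n)-\theta\|v_n\|^2$ for some $\theta>0$ and all $n$.
\item $\|v_n\|\to0$.
\item If $f_{n_l}\rightharpoonup f_*$, then $\T'(f_*)=0$.
\item If $f_{n_l}\rightharpoonup f_*$, then $\T(f_*)\leq\liminf_l\T(f_{n_l})$.
\item No strong accumulation point is a local maximum.
\end{enumerate}
\end{theorem}

\begin{proof}\mbox{}
\begin{enumerate}[label=\arabic*)]
\item We have $\frac\alpha2\|f_n\|^2\leq\T(f_n)\leq\T(f_0)$.
\item The iterates and their differences are bounded, so \eqref{eq:majorant} holds with one $\kappa$ for the pairs $(f_n,-t_nv_n)$ and $(f_{n+1},t_nv_n)$. Adding the two inequalities gives $\langle v_n-v_{n+1},v_n\rangle\leq2\kappa t_n\|v_n\|^2$. Thus $t_n\geq(1-\varrho)/(2\kappa)$ by \eqref{eq:wolfe}, and we insert this in \eqref{eq:armijo}.
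\item Sum 2) over $n$ and use $\T\geq0$.
\item By \eqref{eq:sup}, $\nabla_{\sigma_k}f_{n_l}\to\nabla_{\sigma_k}f_*$ pointwise and boundedly. Dominated convergence in \eqref{eq:derivative} and the weak continuity of the affine map $\Q'$ give $v_{n_l}\rightharpoonup\T'(f_*)$. Now use 3).
\item The penalties converge for the same reason, and $\Q$ is weakly lower semicontinuous.
\item If $f_{n_l}\to f_*$, then $\T(f_*)<\T(f_{n_l})$ for every $l$, by 2) and 5).\qedhere
\end{enumerate}
\end{proof}

\section{Convergence of the adaptive NID iteration}\label{sec:adaptive}

We return to varying functionals and backtracking step sizes. The following theorem is our main result.

\begin{theorem}\label{thm:adaptive}
Assume \eqref{eq:curvature}. The A-NID iteration in $\X$ is well defined, and if \eqref{eq:drift} holds, it has the following properties.
\begin{enumerate}[label=\arabic*)]
\item If $\sup_nm_n<\infty$, then $t_n\geq\theta$ for some $\theta>0$ and all $n$.
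\item For $n>N$ we have $E_{n+1}\leq E_n$, strictly whenever \eqref{eq:drift} is strict. In particular $E:=\sup_nE_n<\infty$.
\item $(f_n)_n$ is bounded and has a weak accumulation point in $L_2(\Omega)$. The same holds in $\X$ if $\omega\not\equiv1$ and $(\T_{NID}^n)_n$ is uniformly coercive for the norm of $\X$.
\item If $\sup_nm_n<\infty$, then $\|v_n\|\to0$ if and only if $\limsup_nd_n\leq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $t\mapsto\T_n(f_n-tv_n)$ has slope $-\|v_n\|^2<-\mu\|v_n\|^2$ at $0$, so $t_n$ exists. We begin with the energy.
\begin{enumerate}
\item[2)] Since $E_{n+1}=\T_n(f_{n+1})+d_n$, conditions \eqref{eq:drift} and \eqref{eq:armijo} say that
\begin{equation}\label{eq:balance}
0\leq\mu t_n\|v_n\|^2-d_n\leq E_n-E_{n+1}\qquad(n>N).
\end{equation}

\item[3)] We have $\frac\alpha2\|f_n\|_{L_2}^2\leq E$. If $\omega(n_0)<1$, then also
\begin{equation}\label{eq:nid-bound}
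\T_{NID}^n(f_n)\leq\frac{E}{1-\omega(n_0)}\qquad(n\geq n_0).
\end{equation}
A subsequence with $\|f_{n_l}\|\to\infty$, completed by vectors of norm $n$ at the other indices $n$, would then contradict uniform coercivity. Bounded sequences in a Hilbert space have weak accumulation points.

\item[1)] By 3) and Lemma~\ref{lem:majorant}, a single $\kappa$ works for all $n$, $f=f_n$ and $\|h\|\leq1$. Therefore
\[
0\leq\T_n(f_n-tv_n)\leq E_n-t(1-\kappa t)\|v_n\|^2\qquad\text{for }0<t\leq1/\|v_n\| .
\]
Taking $t=1/\|v_n\|$ shows that $\|v_n\|\leq E+\kappa$. So every positive $t\leq\bar t:=(1-\mu)/(E+\kappa)$ lies in this range and has $1-\kappa t\geq\mu$, which means that it passes \eqref{eq:armijo}. Hence $t_n\geq\theta:=\tau\min\{1,\bar t\,\}$.

\item[4)] The energies are nonnegative, so they converge by 2), and the right-hand side of \eqref{eq:balance} tends to $0$. Thus $\limsup_n\mu t_n\|v_n\|^2=\limsup_nd_n$. It remains to use $\theta\leq t_n\leq1$.\qedhere
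\end{enumerate}
\end{proof}

In the setting of \cite[Theorem~4.2]{hahn21}, the additional conditions on $m_n$ and $d_n$ hold automatically, for a degenerate reason.

\begin{corollary}\label{cor:original}
Let $\X=H^1(\Omega)$. Assume \eqref{eq:curvature}, \eqref{eq:drift} and uniform coercivity of $(\T_{NID}^n)_n$. Then $\omega\equiv1$. Moreover, the step sizes have a positive lower bound, the energy is strictly decreasing, $(f_n)_n$ is bounded and has a weak accumulation point in $L_2(\Omega)$, and $\|v_n\|\to0$.
\end{corollary}

\begin{proof}
Each $\T_{NID}^n$ is continuous on $L_2(\Omega)$ by \eqref{eq:sup}. The functions $j^{-1/2}\sin(jx_1)$ tend to $0$ in $L_2$, while their $H^1$-norms tend to infinity. Adding one of them to $f_n$, we find $u_n$ with $\|u_n\|\geq n$ and $\T_{NID}^n(u_n)\leq\T_{NID}^n(f_n)+1$. Uniform coercivity thus rules out \eqref{eq:nid-bound}, so $\omega\equiv1$. Then $m_n=d_n=0$ for all $n$, and Theorem~\ref{thm:adaptive} applies with \eqref{eq:drift} strict at every step.
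\end{proof}

For a regularizer that does vary, the criterion in 4) is met in two natural situations. The second one includes penalties that converge locally uniformly to a target.

\begin{corollary}\label{cor:sufficient}
Assume \eqref{eq:curvature}, \eqref{eq:drift} and $\sup_nm_n<\infty$. Then $\|v_n\|\to0$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $d_n\leq\rho\,\mu t_n\|v_n\|^2$ for some $\rho<1$ and all $n>N$;
\item $p_{k,n+1}-p_{k,n}\to0$ uniformly on bounded sets, for every $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), \eqref{eq:balance} gives $(1-\rho)\mu\theta\|v_n\|^2\leq E_n-E_{n+1}\to0$. In case (ii) we may assume $\omega\not\equiv1$, since otherwise $d_n=0$. As $\T_{TV}\geq0$,
\[
d_n\leq\bigl(\omega(n)-\omega(n+1)\bigr)\T_{NID}^n(f_{n+1})+\bigl|\T_{NID}^{n+1}(f_{n+1})-\T_{NID}^n(f_{n+1})\bigr| .
\]
The last term tends to $0$ by \eqref{eq:sup} and the $L_2$-bound on the iterates. Then $\T_{NID}^n(f_{n+1})$ is bounded by \eqref{eq:nid-bound}, and the first term tends to $0$ because $\omega$ converges.
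\end{proof}

This completes the convergence analysis. The next section explains why its restrictions are there.

\section{Application to denoising}\label{sec:examples}

We take $\Omega=(0,1)^2$, let $\A$ be the identity on $L_2(\Omega)$, and fix
\[
\alpha=\varepsilon=K=1,\qquad\beta=2,\qquad\gamma_1=4,\qquad\mu=\tfrac14,\qquad\tau=\tfrac12 .
\]

\subsection{Constant images}

Let $\X\cong\R$ be the space of constant functions, on which the $L_2$- and $H^1$-norms agree, and let $\omega\equiv\frac12$. Uniform coercivity holds because $\T_{NID}^n(f)\geq f^2/2$.

\begin{proposition}\label{prop:constant}
In this setting, each of the following occurs for some run that satisfies \eqref{eq:curvature} and \eqref{eq:drift}.
\begin{enumerate}[label=\arabic*)]
\item $t_n\to0$ and $v_n\not\to0$, although $d_n\to0$.
\item The energy is constant, although $\sup_nm_n<\infty$.
\item $v_n\not\to0$, although $\sup_nm_n<\infty$ and \eqref{eq:drift} is always strict.
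\end{enumerate}
\end{proposition}

\begin{proof}
The function $G_{\sigma_1}*1_\Omega$ is real analytic and not constant, so $I:=\int_\Omega|\nabla_{\sigma_1}1|^2\rmd x>0$. For $a_n>2$ and $b_n\geq0$, set $p_{1,n}(s):=b_n+(a_n-2)s/(2I)$. Up to a constant independent of $n$,
\[
\T_n(f)=\tfrac12a_nf^2-gf+b_n\qquad(f,g\in\R),
\]
and \eqref{eq:armijo} is equivalent to $a_nt\leq\frac32$.
\begin{enumerate}[label=\arabic*)]
\item Take $g=0$, $f_0=1$, $a_n=3\cdot2^n$ and $b_n=0$. Then $t_n=2^{-n-1}$, $f_n=(-2)^{-n}$, $|v_n|=3$ and $d_n=\frac38\,2^{-n}<\frac98\,2^{-n}=\mu t_nv_n^2$.
\item Take $g=6$ and $f_0=0$. The following choice of $a_n,b_n$ produces a cycle.
\[
\begin{array}{c|cc|ccccc}
n&a_n&b_n&f_n&v_n&t_n&d_n=\mu t_nv_n^2&E_n-\text{const}\\\hline
\text{even}&3&9&0&-6&1/2&9/2&9\\
\text{odd}&6&0&3&12&1/4&9&9
\end{array}
\]
\item Add $2^{-n}$ to $b_n$ in 2). The iterates do not change, and $d_n$ decreases by $2^{-n-1}$.\qedhere
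\end{enumerate}
\end{proof}

Each $p_{1,n}$ is only evaluated on a bounded interval. Beyond it, $p_{1,n}$ can be continued as a smooth, bounded, increasing and concave function with bounded derivatives, so the examples also exist within the class of penalties used in \cite{hahn21}. They locate two gaps in \cite[Appendix~B]{hahn21}. In its first step, the Hessian of $\xi\mapsto p_{k,n}(|\xi|^2)$ involves $p_{k,n}'$, which \eqref{eq:curvature} does not bound uniformly in $n$. In its last step, the sandwich argument identifies the limit of $\T_n(f_{n+1})+\mu t_n\|v_n\|^2$, and not that of $\T_n(f_{n+1})$.

\subsection{An image with one edge}

Finally, the $L_2$-bound in Corollary~\ref{cor:original} cannot be replaced by an $H^1$-bound.

\begin{proposition}\label{prop:edge}
Let $\X=H^1(\Omega)$, $\omega\equiv1$ and $p_{1,n}(s)=n+1-e^{-s}$. Let $g=0$ for $x_1<\frac12$ and $g=10$ for $x_1>\frac12$. For every $f_0\in\X$, the iteration never stops, all hypotheses of \cite[Theorem~4.2]{hahn21} hold, and $\|f_n\|_{H^1}\to\infty$.
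\end{proposition}

\begin{proof}
See Appendix~\ref{app:edge}.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:edge}}\label{app:edge}

The hypotheses hold because $p_{1,n}''\leq0$, $d_n=0$, $\T_{NID}^n\geq2n$ and $\omega\equiv1$. The functional $\T_n=\T_{TV}$ is continuous and strictly convex on $H^1(\Omega)$, so
\[
\T_{TV}(w)\geq\T_{TV}(f_n)+\langle v_n,w-f_n\rangle\qquad\text{for all }w\in H^1(\Omega).
\]
If some $v_n$ vanishes, then $f_n$ is a minimizer. Otherwise $\|v_n\|\to0$ by Theorem~\ref{thm:adaptive}, and any $H^1$-bounded subsequence has a weak accumulation point that is a minimizer. It therefore suffices to show that $\T_{TV}$ has no minimizer in $H^1(\Omega)$.

Suppose that $u$ is one. Averaging in $x_2$ does not increase $\T_{TV}$, by Jensen's inequality. By uniqueness, $u$ depends on $x_1$ alone, so it belongs to $H^1(0,1)$ and is continuous. The Euler--Lagrange equation reads
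\[
z'=r,\qquad\text{where}\quad z:=\frac{u'}{\sqrt{1+u'^2}},\quad r:=2u-g .
\]
Thus $z$ is Lipschitz, $|z|\leq1$, and $u'=z/\sqrt{1-z^2}$ almost everywhere. Since $z'u'$ is integrable, dominated convergence gives, for $0\leq a<b\leq1$,
\[
\int_a^b ru'\rmd x_1=\lim_{\delta\downarrow0}\int_a^b\frac{zz'}{\sqrt{1+\delta-z^2}}\rmd x_1=\Bigl[-\sqrt{1-z^2}\Bigr]_a^b\in[-1,1].
\]
On each of the intervals $(0,\frac12)$ and $(\frac12,1)$ we have $(r^2)'=4ru'$, so any two values of $r^2$ there differ by at most $4$. The mean of $r=z'$ over such an interval has modulus at most $4$, so $r^2\leq16$ at some point of it. Hence $|r|\leq\sqrt{20}<5$ on both intervals. But $r$ has a jump of size $10$ at $\frac12$, a contradiction.\qed

\end{document}
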